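# Sharp Limits on the Savings from Reliability Insurance under Proportional Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang, Huang and Lin proved that a regulated renewable utility never raises social cost by optimally insuring its users against lost load, and they observed savings of up to 20% in simulations. We determine how far this figure can be improved. We keep their risk-neutral users, fixed tariff and proportional rationing. We allow every contract that does not overcompensate losses, as well as expandable storage and network capacity.

Suppose that the weather is log-concave, better weather never reduces service, and all loads have the same service distribution. Then the saving is at most
$$\frac{1}{3H+2\sqrt{2H^2-H}}\le\frac15,$$
where $H\ge1$ measures user heterogeneity. Their contract approaches this bound for every $H$. If loads differ, but each loses at most a fraction $\delta<1/e$ of its energy in expectation, the bound holds up to $2\sqrt\delta$. Under the same reliability condition and independent log-concave weather, it holds for arbitrary dispatch up to $2/\ln(1/\delta)$. Neither error depends on the size of the system.

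Without assumptions on weather and dispatch, the sharp bound is $1/(1+H)$. A high-dimensional example shows that log-concavity alone does not lower it, even when all loads are equally and highly reliable.

## I. Introduction

### A. Background and motivation

A utility that relies on renewable generation must sometimes shed load. Reliability insurance lets a user pay a premium in exchange for compensation when this happens. Zhao, Wang, Huang and Lin [1] optimized such a contract jointly with the renewable capacity of a regulated utility. They proved that the resulting social cost is at most the cost without insurance.

The size of the saving was assessed only by simulation. It was nearly 20% for identical users and about 14% for moderately heterogeneous users. These figures come from a narrow setting. The contracts satisfy sufficient, rather than necessary, incentive constraints. The hourly outputs are independent, and there is no storage or network. One might expect richer contracts or richer systems to give a much larger saving. This leads to our question:

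- What is the largest fraction of the no-insurance cost that reliability insurance can save, and which properties of the power system determine it?

### B. Related works

Chao and Wilson [2] studied priority service, in which a user's contract determines his place in the curtailment order. Billimoria *et al.* [3] combined insurance with priority curtailment and investment. Huang *et al.* [4] give a recent survey of power-system insurance. The closest work is [1], where curtailment does not depend on the contract chosen. That paper shows that the optimal saving is nonnegative, and its appendix notes that insurance does not increase capacity when the tariff is high. We know of no earlier upper bound on the saving.

Our proofs require bounds on how fast lost load falls as a system grows. Su and El Gamal [5] and Deulkar *et al.* [6] obtain such rates for growing storage under particular stochastic models. We need bounds that hold at every scale and for each load of a general system.

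Two classical tools enter. The first is the tail inequality (9), which follows from Prékopa's theorem [7]. It is the multivariate increasing-failure-rate-average property of Block and Savits [8]; see also Savits [9]. The second is the entropy inequality of Han and Shearer [10], [11], which we apply to a Marshall–Olkin coupling of exponential variables [12]. Our contributions are the bounds on lost load and insurance savings derived from these tools, and the examples that delimit them.

### C. Main results

All results concern risk-neutral users, a fixed tariff, proportional rationing, and contracts that do not overcompensate losses.

- *A limit for every system in the model:* The saving is at most $1/(1+H)\le 1/2$, and this is sharp (Proposition 1 and Theorem 3).

- *The 20% ceiling:* For log-concave weather and monotone dispatch that serves all loads alike, we find the exact ceiling for every $H$ (Theorem 1). This class contains the simulations of [1]. Their contract approaches the ceiling, so no other contract improves the constant.

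- *Unequal loads and arbitrary dispatch:* For highly reliable loads and log-concave weather, the ceiling holds up to a vanishing error if either the dispatch is monotone or the weather coordinates are independent (Theorem 2). The proof shows that multiplying all capacities by $\lambda$ divides each load's expected loss by at least about $\lambda$.

- *Necessity of the assumptions:* If monotonicity and independence both fail, the saving can again approach $1/(1+H)$. The same is true without log-concavity, or with one small unreliable load (Theorem 3).

## II. System Model

We extend the model of [1] to several kinds of capacity. There is a finite set $\mathcal J$ of *loads*. A load is a time period, or a bus in a time period. The *weather* is a random vector $\Theta\in[0,1]^n$ of availability factors. Inequalities and minima between vectors are taken coordinatewise.

### A. Users

There are finitely many risk-neutral users. At load $j$, user $i$ has a known demand $D_i^j\ge0$ and a private value of lost load (VOLL) $V_i^j\ge p$. Here $p>0$ is the fixed price of delivered energy. The total demand at load $j$ is $D^j=\sum_iD_i^j>0$. Rationing is proportional: all users at a load receive the same fraction of their demand.

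### B. Utility

The utility buys a vector $r\ge0$ of capacities at cost $c\cdot r$, where $c\ge0$. Let $K(r,\theta)\subseteq\mathbb R_+^{\mathcal J}$ be the set of supplies it can deliver in weather $\theta$. Supply at each load is measured as a multiple of its demand.

**Assumption 1 (Expandable system).** Each $K(r,\theta)$ is nonempty, closed and convex. It contains every nonnegative vector lying below one of its elements. For all $a,b\ge1$,
$$aK(r,\theta)\subseteq K(ar,\theta),\qquad K(r,\theta')\subseteq K(br,\theta)\ \text{ if }\theta'\le b\theta. \tag{1}$$

The model of [1] is the case $K(r,\theta)=\{d\ge0:D^td_t\le r\theta_t\ \forall t\}$. More generally, the assumption holds for
$$K(r,\theta)=\{d\ge0:\ Ad+A'y\le g(r,\theta)\text{ for some }y\},$$
where $A\ge0$ and each entry of $g$ is a nonnegative combination of terms $r_k$ and $r_k\theta_l$. This covers several generation technologies, lossy storage and linearized power flow, provided that all capacities are expandable and surplus energy can be discarded.

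A *plan* $P=(r,d)$ consists of capacities $r$ and a Borel dispatch rule $d:[0,1]^n\to[0,1]^{\mathcal J}$ with $d(\theta)\in K(r,\theta)$. Its expected lost fraction at load $j$ is
$$\ell_j(P)=1-\mathbb E\,d_j(\Theta).$$

**Definition 1.** A plan is

- *monotone* if every $d_j$ is nondecreasing in $\theta$;
- *balanced* if the variables $d_j(\Theta)$ all have the same distribution;
- *$\delta$-reliable* if $\ell_j(P)\le\delta$ for every $j$.

The dispatch in [1] is monotone, and in its simulations it is balanced. Greedy operation of a battery is also monotone, because the state of charge is nondecreasing in past generation.

**Definition 2.** The weather is *log-concave* if its law $\mu$ satisfies
$$\mu(tU+(1-t)U')\ge\mu(U)^t\mu(U')^{1-t} \tag{2}$$
for all compact $U,U'$ and all $t\in(0,1)$.

Every law with a log-concave density satisfies (2) by [7], and so do its affine images. Examples are uniform laws on convex bodies and truncated normal laws with arbitrary correlations.

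## III. Insurance Contracts

### A. Profit and losses

The utility must earn an expected profit of at least $\xi\ge0$. Put $B=p\sum_jD^j-\xi$, and assume $B>0$. Before insurance payments, its profit in excess of $\xi$ is
$$F(P)=B-p\sum_jD^j\ell_j(P)-c\cdot r. \tag{3}$$
We call $P$ *affordable* if $F(P)\ge0$.

A user does not pay for undelivered energy. His expected net loss from curtailment is therefore
$$W_i(P)=\sum_j(V_i^j-p)D_i^j\ell_j(P).$$
We write $W(P)=\sum_iW_i(P)$.

### B. Valid schemes

As in [1], the utility fixes a plan and offers a menu, and each user chooses an item. The menu may depend on the user's demand. Items may have deductibles, partial cover, or nonlinear and weather-dependent payments. Let $\tau_i$ be user $i$'s expected reimbursement minus his premium.

**Definition 3.** A plan $P$ together with transfers $(\tau_i)$ is a *valid scheme* if it satisfies:

1. *Individual rationality:* $\tau_i\ge0$.
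2. *Incentive compatibility:* $\tau_i=\tau_{i'}$ whenever $D_i=D_{i'}$.
3. *No overcompensation:* $\tau_i\le W_i(P)$.
4. *Regulated profit:* $\sum_i\tau_i\le F(P)$.

Condition 2 is necessary because users with equal demand can copy each other's choices. Condition 3 holds whenever premiums are nonnegative and reimbursements do not exceed net losses. Without it, any tariff cut would count as insurance. Every contract feasible in [1] gives a valid scheme.

**Definition 4.** The users have *heterogeneity at least* $H\ge1$ if, for every plan,
$$W(P)\ge H\sum_i\ \min_{i':\,D_{i'}=D_i}W_{i'}(P).$$

The value $H=1$ is always allowed. Suppose that users have equal demands and load-independent VOLLs, with mean $\bar V$ and minimum $V_1>p$. Then every $H$ between $1$ and $(\bar V-p)/(V_1-p)$ is allowed, including $\bar V/V_1$.

## IV. Benchmark

We measure cost as the users' total expected cost minus $\xi$. The cost of a valid scheme and the cost of the no-insurance benchmark are
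$$C^{\rm Ins}=B+W(P)-\sum_i\tau_i,\qquad C^{\rm No}=\inf_{P':\,F(P')\ge0}\big(B+W(P')\big).$$
The *saving* of the scheme is
$$S=1-C^{\rm Ins}/C^{\rm No}.$$

When profit equals $\xi$, these quantities are social costs, that is, investment plus lost load valued at the VOLL. Profit equals $\xi$ at both optima in [1], so $S$ is the social-cost reduction studied there. (The displayed social objective of [1] has $V-p$ in place of $V$. The proof of its Proposition 1 uses $V$, and we follow the proof.)

The relative reduction in the users' total cost is $(C^{\rm No}-C^{\rm Ins})/(C^{\rm No}+\xi)$. All our upper bounds apply to it as well.

## V. Analysis of Insurance Savings

Throughout, Assumption 1 holds and the users have heterogeneity at least $H$. All proofs are in the appendices.

### A. A limit for every system

An insuring utility returns its excess revenue as subsidized cover. The benchmark utility can spend the same revenue on capacity. The following lemma compares these two uses.

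**Lemma 1.** *For a valid scheme with plan $P$, let $x=\sum_i\tau_i/B$. Then $0\le x<1$ and $P$ is affordable. If $q\in[0,1]$ and some affordable plan $P'$ has $\ell_j(P')\le q\,\ell_j(P)$ for all $j$, then*
$$1-S\ge\frac{1+(H-1)x}{1+qHx}. \tag{4}$$

**Proposition 1.** *Every valid scheme has $S\le 1/(1+H)$.*

### B. Returns to overbuilding

To improve on Proposition 1, we must show that additional capacity is effective. Define the increasing function $\varphi(z)=z/(1-z)^2$ on $[0,1)$.

**Proposition 2 (Overbuilding).** *Let the weather be log-concave, let $P=(r,d)$ be a plan, and let $\lambda\ge1$. In each case below there is a plan $P'$ of cost at most $\lambda\,c\cdot r$ with the stated property.*

*(a) If $P$ is monotone and balanced, with common lost fraction $\ell<1$, then*
$$\ell_j(P')\le\varphi^{-1}\big(\varphi(\ell)/\lambda\big)\quad\text{for all }j. \tag{5}$$

*(b) If $P$ is monotone and $\delta$-reliable, with $0<\delta<1/e$, then for $\varepsilon=\sqrt\delta$,*
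$$\ell_j(P')\le\min\Big\{1,\frac1{(1-\varepsilon)^2\lambda}\Big\}\,\ell_j(P)\quad\text{for all }j. \tag{6}$$

*(c) If the weather coordinates are independent and $P$ is $\delta$-reliable, with $0<\delta<1/e$, then (6) holds for $\varepsilon=1/\ln(1/\delta)$.*

Part (c) assumes nothing about the shape of the dispatch rule. This matters in congested networks, where an optimal rule may serve a load less when generation elsewhere improves. Our new rule simulates a second weather vector, asks what the old rule would do there, and averages the answers. An entropy bound shows that this one construction improves all loads at once.

All three constructions treat the weather coordinate by coordinate. They therefore need no more foresight than the original plan.

### C. Limits under log-concave weather

Let
$$\sigma(H)=\frac1{3H+2\sqrt{2H^2-H}}.$$
This function decreases from $\sigma(1)=1/5$.

**Theorem 1.** *Under log-concave weather, every valid scheme with a monotone, balanced plan satisfies*
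$$S\le\sigma(H). \tag{7}$$
*In particular, $C^{\rm Ins}\ge\frac45C^{\rm No}$.*

The theorem holds for all admissible prices, costs and profit floors, and for arbitrarily correlated weather.

It also covers storage in a symmetric system. Suppose that demands, VOLLs, the technology and the weather law are invariant under cyclic shifts of the hours, and that the loads are the hours. Averaging a monotone plan over these shifts makes it balanced and leaves $F$ and every $W_i$ unchanged. Thus (7) holds for all monotone plans in such a system.

The next theorem replaces balance by reliability.

**Theorem 2.** *Let the weather be log-concave, and consider a valid scheme with a $\delta$-reliable plan, where $0<\delta<1/e$. Suppose that either*

- *the plan is monotone, and $\varepsilon=\sqrt\delta$; or*
- *the weather coordinates are independent, and $\varepsilon=1/\ln(1/\delta)$.*

*Then*
$$S\le\min\Big\{\sigma(H)+2\varepsilon,\ \frac1{1+4(1-\varepsilon)^2}\Big\}. \tag{8}$$

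### D. Tightness

**Theorem 3.** *Fix $H\ge1$ and $\gamma,\delta>0$. The following savings are attained by valid schemes with two users of heterogeneity at least $H$ and contracts of the form used in [1].*

*(a) Fix any weather density on $[0,1]$ that is continuous and positive at $0$. Some single-period instance of the model of [1] with this density has $S\ge\sigma(H)-\gamma$.*

*(b) There are instances with $S\ge 1/(1+H)-\gamma$ of each of the following kinds.*

1. *There is one period, and the plan is monotone, balanced and $\delta$-reliable. The weather is not log-concave.*
2. *There are two periods with independent uniform weather, and the plan is monotone. One period has small demand and almost no supply.*
3. *The weather is log-concave, and the plan is balanced and $\delta$-reliable. The weather coordinates are dependent, and the plan is not monotone.*

Part (a) includes the uniform law and every normal law truncated to $[0,1]$. Instances (b1) and (b2) lie in the model of [1].

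Instance (b3) is an abstract linear system with many weather-dependent bottlenecks. Along its defining sequence, multiplying capacity by any fixed factor removes a vanishing share of the lost load. Hence Proposition 2 cannot be extended to all log-concave weather and all dispatch rules, even with a worse constant.

### E. The range of efficient prices

By [1, Proposition 1], the optimal contract selects the socially optimal capacity $r^\dagger$ when $\underline L<p<\overline L$. For flat demand normalized to total one, constant VOLLs, and lost fraction $\ell^\dagger$ at $r^\dagger$, the thresholds are
$$\underline L=\frac{cr^\dagger+\xi}{1-\ell^\dagger},\qquad \overline L=cr^\dagger+\xi+V_1\ell^\dagger.$$
Proposition 2 limits this range too.

**Corollary 1.** *In the model of [1], assume flat demand, constant VOLLs with minimum $V_1$ and demand-weighted mean $\bar V$, identically distributed log-concave hourly outputs, and $cr^\dagger>0$. Then*
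$$\overline L/\underline L\le1+V_1/\bar V\le2.$$
*The first bound is sharp.*

## VI. Numerical Comparison

The simulations of [1] use four types with $V_1+V_4=40$ and $V_4-V_1=\Delta$. We take the mean VOLL to be 20, so that $H=20/V_1$ is allowed.

| $\Delta$ | $H$ | Ceiling $\sigma(H)$ | Peak saving stated in the text of [1] |
|---|---|---|---|
| 0 | 1 | 20% | nearly 20% |
| 10 | 4/3 | 14.3% | about 14% |
| 20 | 2 | 9.2% | not stated |

The two stated peaks are essentially the largest that any valid scheme can produce in that setting.

For a direct check, take 24 periods with unit demand, uniform output, $c=1$, $\xi=0$, $V=20$ and $p=\overline L\approx1.291$. The insuring utility builds $15.5$ units of capacity, and the benchmark utility builds $30.5$. Their hourly costs are $1.291$ and $1.598$, so $S\approx19.2\%$. This is close to the extremal configuration in our proof, in which insurance halves the capacity and doubles the lost load.

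For unequal loads with $\delta=10^{-4}$, Theorem 2 gives $S<20.4\%$ for monotone dispatch and $S<24\%$ for independent weather.

## VII. Conclusion

The 20% saving observed in [1] is the sharp limit for log-concave weather and balanced, monotone plans. For increasingly reliable systems with log-concave weather, it remains the limit under either monotone dispatch or independent weather. In general the limit is 50%.

These bounds do not cover risk-averse users, contract-dependent curtailment, or rebates that exceed losses. We have not determined whether the error terms in Theorem 2 have the optimal order.

## Appendix I. Proofs of Lemma 1 and Proposition 1

Conditions 1 and 4 of Definition 3 give $F(P)\ge xB\ge0$. If $x\ge1$, then (3) forces every $\ell_j(P)$ to vanish. Condition 3 then gives $x=0$, a contradiction.

Put $y=W(P)/B$. Conditions 2 and 3 give
$$\tau_i\le\min_{i':D_{i'}=D_i}W_{i'}(P),$$
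so $y\ge Hx$. Also $C^{\rm Ins}=B(1-x+y)$ and $C^{\rm No}\le B(1+qy)$. The ratio $(1-x+y)/(1+qy)$ is nondecreasing in $y$, because $q(1-x)\le1$. Replacing $y$ by $Hx$ proves (4).

Taking $P'=P$ and $q=1$ gives $S\le x/(1+Hx)\le1/(1+H)$. ∎

## Appendix II. Proof of Proposition 2

### A. A tail inequality

Let $u:[0,1]^n\to[0,1]$ be Borel and nonincreasing. Fix $b\ge1$ and $z\ge0$, and put
$$Q=\Pr[u(\Theta)>z],\qquad Q'=\Pr[u(\min\{b\Theta,1\})>z].$$
We claim that
$$1-Q'\ge(1-Q)^{1/b}. \tag{9}$$

This is trivial for $b=1$. Otherwise, let $U$ be a compact subset of $\{u\le z\}$. If $\theta\in b^{-1}U+(1-b^{-1})[0,1]^n$, then $\min\{b\theta,1\}$ lies above a point of $U$. Hence $u(\min\{b\theta,1\})\le z$. By (2), $1-Q'\ge\mu(U)^{1/b}$, and inner regularity gives (9).

For $Q<1$, Bernoulli's inequality yields
$$\frac1{1-Q'}\le\Big(1+\frac Q{1-Q}\Big)^{1/b}\le1+\frac Q{b(1-Q)}.$$
Rearranging gives the following bound, which also holds for $Q=1$:
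$$Q'\le\frac{Q}{1+(b-1)(1-Q)}. \tag{10}$$

Now let $P$ be monotone. For $a,b\ge1$, define the plan $P_{a,b}$ with capacities $abr$ and dispatch
$$\theta\mapsto\min\{1,\ a\,d(\min\{b\theta,1\})\}.$$
It is feasible by Assumption 1. Apply (10) to $u=(1-ad_j)^+$, bound $1-Q$ below by $\Pr[u(\Theta)=0]$, and integrate over $z$. This gives
$$\ell_j(P_{a,b})\le\frac{\mathbb E(1-a\,d_j(\Theta))^+}{1+(b-1)\Pr[a\,d_j(\Theta)\ge1]}. \tag{11}$$

### B. Balanced monotone plans

Let $Z$ have the common law of the $d_j(\Theta)$, and put $m(a)=\mathbb E(1-aZ)^+$. This function is continuous and at most $\ell<1$ on $[1,\lambda]$. Choose $a\in[1,\lambda]$ minimizing $a\varphi(m(a))$. Write $m=m(a)$ and $b=\lambda/a$.

Since $a\varphi(m)\le\varphi(\ell)$, it suffices to prove
$$b\,\varphi(\ell_j(P_{a,b}))\le\varphi(m).$$
If $b=1$ or $m=0$, this follows at once from (11).

Otherwise $a<\lambda$, so the right derivative of $\ln(a\varphi(m(a)))$ is nonnegative at $a$. Put $Q_0=\Pr[aZ<1]$. We have
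$$a\,m'_+(a)=-\mathbb E[aZ;\,aZ<1]=m-Q_0,\qquad \frac{\varphi'(m)}{\varphi(m)}=\frac{1+m}{m(1-m)}.$$
Therefore
$$1+(m-Q_0)\frac{1+m}{m(1-m)}\ge0,\qquad\text{that is,}\qquad 1-Q_0\ge\frac{1-m}{1+m}.$$

By (11), $\ell_j(P_{a,b})\le qm$, where
$$\frac1q=1+(b-1)\frac{1-m}{1+m}.$$
This definition gives $bq=(1+m-2qm)/(1-m)$. Hence
$$\frac{b\,\varphi(qm)}{\varphi(m)}=\frac{(1+m-2qm)(1-m)}{(1-qm)^2}\le1.$$
The last step holds because the two factors in the numerator have mean $1-qm$. This proves (a).

### C. Reliable monotone plans

In parts (b) and (c), we may take $P'=P$ if $\lambda\le(1-\varepsilon)^{-2}$. Assume from now on that $\lambda$ is larger.

For (b), take $a=1/(1-\varepsilon)$ and $b=\lambda(1-\varepsilon)>1$. Markov's inequality gives
$$\Pr[a\,d_j(\Theta)<1]=\Pr[1-d_j(\Theta)>\varepsilon]\le\delta/\varepsilon=\varepsilon.$$
The numerator in (11) is at most $\ell_j(P)$. The denominator is at least $b(1-\varepsilon)=\lambda(1-\varepsilon)^2$. This proves (b).

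### D. Arbitrary plans under independent weather

*Step 1: Parameters.* Write $\ell_j=\ell_j(P)$. If $\ell_j>0$, then $(1-\ell_j)/\ln(1/\ell_j)<\varepsilon$. There are finitely many loads, so we can choose $\varepsilon'\in(0,\varepsilon]$ that is at least all these numbers and makes $b=\lambda(1-\varepsilon')$ rational. Write $b=N/k$ with integers $N>k\ge1$, and put $a=1/(1-\varepsilon')$.

*Step 2: Exponential coordinates.* For $v\in[0,1]$, let $\Lambda_l(v)=-\ln\Pr[\Theta_l\ge v]$. This function is nondecreasing and left-continuous, with $\Lambda_l(0)=0$. Applying (2) to the law of $\Theta_l$ and the intervals $[v,1]$ and $[0,1]$ gives $\Lambda_l(v/b)\le\Lambda_l(v)/b$.

For $t\ge0$, define
$$\psi_l(t)=\max\{v\in[0,1]:\Lambda_l(v)\le t\}.$$
Then $\psi_l$ is nondecreasing and $\psi_l(bt)\le b\psi_l(t)$. Moreover, $\psi_l(t)\ge v$ exactly when $t\ge\Lambda_l(v)$. By independence, the coordinatewise map $\psi$ sends a vector of independent unit exponentials to a vector with the weather law.

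*Step 3: The new plan.* Let $X^1,\dots,X^N$ be independent vectors in $\mathbb R^n$, each with independent exponential coordinates of mean $N$. Set
$$\Theta=\psi\Big(b^{-1}\min_{t\le k}X^t\Big),\qquad \Theta'=\psi\Big(\min_{t\le N}X^t\Big).$$
Both vectors have the weather law, and Step 2 gives $\Theta'\le b\Theta$.

Let $\bar d(\theta)=\mathbb E[d(\Theta')\mid\Theta=\theta]$. For almost every $\theta$, the conditional law of $d(\Theta')$ is supported on $K(br,\theta)$, by (1). This set is closed and convex, so it contains $\bar d(\theta)$. Set $\bar d=0$ on a Borel null set containing the exceptions. Then
$$P'=(\lambda r,\ \min\{1,a\bar d\})$$
is a plan, because $ab=\lambda$.

*Step 4: An entropy bound.* If $\ell_j=0$, then $\ell_j(P')=0$. Fix $j$ with $\ell=\ell_j>0$, and put $L=\ln(1/\ell)$. Let $\nu$ be the law on $(X^1,\dots,X^N)$ whose density with respect to the original law is
$$f=\frac{1-d_j(\Theta')}{\ell}\le\frac1\ell.$$
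Let $R_t$ be the relative entropy of the $\nu$-law of $(X^1,\dots,X^t)$ with respect to its original law. Then $R_0=0$ and $R_N\le L$.

The law $\nu$ is exchangeable, because $\Theta'$ is symmetric in the $X^t$. By exchangeability and the chain rule, for $t<N$ the increment $R_{t+1}-R_t$ is the expected relative entropy of
$$\nu(X^N\in\cdot\mid X^1,\dots,X^t)$$
with respect to the original law of $X^N$. Convexity of relative entropy makes these increments nondecreasing in $t$. Hence $R_k\le(k/N)R_N\le L/b$. This is the Han–Shearer argument.

The vector $\Theta$ is a function of $X^1,\dots,X^k$. Put
$$g=\mathbb E[f\mid\Theta]=\frac{1-\bar d_j(\Theta)}{\ell}.$$
Then $\mathbb Eg=1$, and Jensen's inequality gives
$$\mathbb E[g\ln g]\le R_k\le L/b. \tag{12}$$

*Step 5: From entropy to lost load.* The convex function $g\ln g-g+1$ is nonnegative and lies above its tangent at $g=1/\ell$. Thus
$$g\ln g-g+1\ge(gL-1/\ell+1)^+.$$
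Multiply by $\ell/L$, take expectations and use (12). We obtain
$$\mathbb E\Big(1-\bar d_j(\Theta)-\frac{1-\ell}{L}\Big)^+\le\frac\ell b.$$
Since $\varepsilon'\ge(1-\ell)/L$,
$$\ell_j(P')=a\,\mathbb E\big(1-\bar d_j(\Theta)-\varepsilon'\big)^+\le\frac{a\ell}b=\frac{\ell}{\lambda(1-\varepsilon')^2}\le\frac{\ell}{\lambda(1-\varepsilon)^2}.$$
This proves (c). ∎

## Appendix III. Proofs of Theorems 1 and 2

### A. The constant

Write $\sigma=\sigma(H)$. We claim that, for $x\in[0,1]$,
$$\frac{1+(H-1)x}{1+Hx(1-x)}\ge1-\sigma, \tag{13}$$
with equality at
$$x^*=\frac1{H+\sqrt{2H^2-H}}\in(0,\tfrac12].$$
Indeed, (13) is equivalent to
$$H(1-\sigma)x^2-(1-\sigma H)x+\sigma\ge0.$$
The discriminant is $1-6H\sigma+(H^2+4H)\sigma^2$, which vanishes by the definition of $\sigma$. The double root is $2\sigma/(1-\sigma H)=x^*$.

### B. Proof of Theorem 1

Let $\ell$ be the common lost fraction, let $x$ be as in Lemma 1, and put $s=1-x$. By (4) and (13), it suffices to find an affordable plan whose lost fractions are all at most $s\ell$. If $x=0$ or $\ell=0$, the plan $P$ will do.

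Otherwise, put $\beta=p\sum_jD^j/B\ge1$. The inequality $F(P)\ge xB$ reads
$$c\cdot r\le B(s-\beta\ell).$$
In particular, $\ell\le s<1$. Apply Proposition 2(a) with
$$\lambda=\frac{\varphi(\ell)}{\varphi(s\ell)}=\frac{(1-s\ell)^2}{s(1-\ell)^2}\ge1.$$
The resulting plan has $\ell_j(P')\le s\ell$ for all $j$. Since $\lambda\ge s$ and $\beta\ge1$,
$$\begin{aligned}
F(P')/B&\ge1-\beta s\ell-\lambda(s-\beta\ell)\\
&\ge1-s\ell-\lambda(s-\ell)\\
&=\frac{(1-s\ell)\,\ell\,(1-s)^2}{s(1-\ell)^2}\ \ge0.
\end{aligned}$$
The equality uses $s(1-\ell)^2-(1-s\ell)(s-\ell)=\ell(1-s)^2$. Thus $P'$ is affordable. ∎

### C. Proof of Theorem 2

Put $\kappa=(1-\varepsilon)^{-2}$ and $\lambda=1/(1-x)$. Take $P'$ from Proposition 2(b) or 2(c). From $F(P)\ge xB$ and $\ell_j(P')\le\ell_j(P)$ we get
$$\lambda\,c\cdot r\le B-\lambda p\sum_jD^j\ell_j(P)\le B-p\sum_jD^j\ell_j(P').$$
So $P'$ is affordable. Lemma 1 with $q=\min\{1,\kappa(1-x)\}$ gives
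$$1-S\ge\frac{1+(H-1)x}{1+\kappa Hx(1-x)}.$$

By (13), the right side is at least $(1-\sigma)(1-\varepsilon)^2\ge1-\sigma-2\varepsilon$. The displayed inequality also holds with $H=1$, where it gives $1-S\ge1/(1+\kappa/4)$. These are the two bounds in (8). ∎

## Appendix IV. Proof of Theorem 3

### A. A common construction

Consider a system with scalar capacity and total demand one. Let $\mathcal L(r)$ be the infimum of expected total lost energy over plans with capacity at most $r$. Fix $x\in(0,1)$ and a plan $P_0$ with capacity $r_0>0$ and expected total lost energy $L_0\in(0,1-x)$. Set
$$p=1,\qquad \xi=0,\qquad c=\frac{1-x-L_0}{r_0},\qquad w=\frac x{L_0}.$$
Two users each hold half of every load. Their VOLLs are $V_1=1+w$ and $V_2=1+(2H-1)w$. Definition 4 then holds with equality.

Offer user $k$ reimbursement at rate $V_k-p$, for a premium of $(V_k-V_1)\ell_j(P_0)$ per unit of demand at load $j$. These are the items of [1] with the lowest premium set to zero. Either item gives a user the net transfer $x/2$, and $F(P_0)=x$. The scheme is valid, and $C^{\rm Ins}=1+(H-1)x$.

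An affordable plan has capacity at most $1/c$. Hence $C^{\rm No}\ge1+Hw\,\mathcal L(1/c)$, and
$$S\ge1-\frac{1+(H-1)x}{1+\rho Hx},\qquad \rho=\frac1{L_0}\,\mathcal L\Big(\frac{r_0}{1-x-L_0}\Big). \tag{14}$$

For (a), we exhibit a sequence with $L_0\to0$ and $\rho\to1-x$, and take $x=x^*$. For (b), we exhibit sequences with $L_0\to0$ and $\liminf\rho\ge1$ for every fixed $x$. Then (14) gives $\liminf S\ge x/(1+Hx)$, and we take $x$ close to one.

### B. Parts (a), (b1) and (b2)

These instances use the model and the dispatch of [1].

For (a), let $f$ be the density. As $r\to\infty$,
$$\mathcal L(r)=\mathbb E(1-r\Theta)^+\sim\frac{f(0)}{2r}.$$
Letting $r_0\to\infty$ gives $L_0\to0$ and $\rho\to1-x$.

For (b1), let $\Theta=0$ with probability $\eta$ and $\Theta=1$ otherwise. Then $\mathcal L(r)=\eta$ for all $r\ge1$. Take $r_0=1$ and $\eta\to0$. Here $\rho=1$.

For (b2), take demands $1-\eta$ and $\eta$. Let the outputs be independent and uniform on $[1/2,1]$ and $[0,\eta^2]$, respectively. For $2\le r\le1/\eta$ we have $\mathcal L(r)=\eta-r\eta^2/2$. Take $r_0=2$ and $\eta\to0$. Then $\rho\to1$.

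### C. Part (b3)

*The system.* Let $k\ge2$ and $M=k^2$. The loads are the pairs $(g,a)\in[M]\times[k]$, each with demand $1/(Mk)$. Let $Y$ be uniform on the convex body
$$\Big\{y\in\mathbb R_+^{M\times k}:\ \sum_g\max_a y_{ga}\le1\Big\}.$$
For each $z\in[k]^M$ there is a weather coordinate
$$\Theta_z=1-\sum_gY_{g,z_g}\in[0,1].$$
The weather is an affine image of $Y$, so it is log-concave. Define
$$K(r,\theta)=\Big\{d\ge0:\ \sum_gd_{g,z_g}\le r\theta_z\ \text{ for all }z\in[k]^M\Big\}.$$
Assumption 1 holds. Write $m_g=\max_aY_{ga}$.

*A lower bound for every plan.* By scaling, $\Pr[\sum_gm_g\le t]=t^{Mk}$ for $t\in[0,1]$. Let $z^*$ select a maximizing index in each group $g$. Then
$$\mathbb E\,\Theta_{z^*}=\mathbb E\Big[1-\sum_gm_g\Big]=\frac1{Mk+1}.$$
The served fractions of the $M$ loads $(g,z_g^*)$ sum to at most $r\Theta_{z^*}$. Therefore
$$\mathcal L(r)\ge\frac1{Mk}\Big(M-\frac r{Mk}\Big)=\frac1k\Big(1-\frac r{k^5}\Big). \tag{15}$$

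*A plan that nearly attains it.* Take $r_0=k^4$. On the support of $\Theta$, set
$$d_{ga}=\min\{1,\ r_0(m_g-Y_{ga})\},$$
and set $d=0$ elsewhere. This is a function of the weather, because
$$m_g-Y_{ga}=\min_{z:\,z_g=a}\Theta_z-\min_z\Theta_z.$$
It is feasible, because for every $z$,
$$\sum_gd_{g,z_g}\le r_0\Big(\sum_gm_g-\sum_gY_{g,z_g}\Big)\le r_0\Theta_z.$$
By symmetry, it is balanced.

A given load $(g,a)$ is the maximizer of its group with probability $1/k$. Otherwise, conditionally on $m_g$, the gap $m_g-Y_{ga}$ is uniform on $[0,m_g]$. Its conditional expected lost fraction is then at most $1/(2r_0m_g)$.

The variable $m_g$ is independent of the maximizing index, and its density is proportional to $t^{k-1}(1-t)^{(M-1)k}$. Hence $\mathbb E[1/m_g]=Mk/(k-1)$. The common lost fraction therefore satisfies
$$\frac1k\le L_0\le\frac1k+\frac{k-1}k\cdot\frac{Mk}{2r_0(k-1)}=\frac1k+\frac1{2k^2}.$$

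For large $k$ the plan is $\delta$-reliable. For fixed $x$, (15) gives
$$\rho\ge\frac{1-\dfrac1{k(1-x-L_0)}}{1+\dfrac1{2k}}\longrightarrow1\qquad(k\to\infty).$$
This completes the proof. ∎

## Appendix V. Proof of Corollary 1

Costs in the model of [1] depend only on the hourly marginals. We may therefore take the hours to be independent, so that the weather is log-concave. The plan at $r^\dagger$ is monotone and balanced.

Write $\ell=\ell^\dagger$. Optimality and $cr^\dagger>0$ imply $\ell<1$. If $\ell=0$, then $\overline L=\underline L$. Otherwise, optimality of $r^\dagger$ and (5) give, for every $\lambda>1$,
$$(\lambda-1)\,cr^\dagger\ge\bar V\Big(\ell-\varphi^{-1}\big(\varphi(\ell)/\lambda\big)\Big).$$
Divide by $\lambda-1$ and let $\lambda\downarrow1$. We obtain
$$cr^\dagger\ge\bar V\,\frac{\varphi(\ell)}{\varphi'(\ell)}=\bar V\,\frac{\ell(1-\ell)}{1+\ell}.$$
Thus $\bar V\ell\le(1+\ell)\underline L$. Since $V_1\le\bar V$,
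$$\frac{\overline L}{\underline L}\le1-\ell+\frac{V_1}{\bar V}(1+\ell)\le1+\frac{V_1}{\bar V}.$$

For sharpness, take one period, uniform output on $[0,1]$, and $\xi=0$. For small $c$ we have $r^\dagger=\sqrt{\bar V/(2c)}$, $\ell=1/(2r^\dagger)$ and $cr^\dagger=\bar V\ell$. Then $\overline L/\underline L=(1-\ell)(1+V_1/\bar V)$, and $\ell\to0$ as $c\to0$. ∎
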